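# Tightness of Local Consistency Relaxations Beyond Convex Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

Local consistency relaxations are a standard approach to MAP inference in graphical models. For continuous pairwise Markov random fields (MRFs), Wald and Globerson proved that the relaxation is tight when the energy is a sum of convex local terms. For Gaussian models this condition is also necessary, and it amounts to walk-summability.

We show that outside the Gaussian case, walk-summability of the Hessian gives tightness even when no convex decomposition exists. It suffices that the Hessian be walk-summable at each point when each diagonal entry is replaced by its infimum over the other variables. The threshold 1 in this condition is optimal. With the true diagonal, a walk-sum radius of at most $10^{-3}$ suffices on every graph. Models of both kinds may be added to each other and to any convex decomposable model.

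Conversely, a convex model that is tight under all linear fields has radius at most 1. For smooth convex MRFs, the Hessian therefore determines this property up to an absolute constant. Convex decomposability, in contrast, can fail at any radius above $1/\sqrt{\Delta}$ on graphs of degree $\Delta$.

## 1 INTRODUCTION

Many estimation problems ask for the lowest energy assignment of a graphical model, called the MAP assignment. A widely used approximation replaces the assignment by distributions on nodes and edges that need only agree locally [14]. The result is the local consistency relaxation (LCR). Its value is a lower bound on the minimum energy, and a basic question is when the two are equal.

For continuous variables, Wald and Globerson [15] proved equality for *convex decomposable* (CD) models, whose energy can be rewritten with convex node and edge terms. They also showed that a Gaussian model has a tight LCR only if it is CD. Ruozzi [10] later reformulated tightness as a condition on all finite covers of the graph, and verified that condition for CD models and for submodular models.

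In the Gaussian case, decomposability can be read off one matrix through its walk-sum radius [4]. A non-Gaussian model has a different Hessian at every assignment, and it is natural to test each of them. Such a test is not obviously sufficient. It compares edges only at a common assignment, while the LCR can place every edge at its strongest coupling even if no assignment does so.

Our main result (Theorem 4.1) is that pointwise tests do suffice, with thresholds that do not depend on the graph. One test uses the worst-case curvature of each variable and has the optimal threshold 1. The other uses the Hessian itself and has a small absolute threshold. The theorem contains that of [15]. It also covers models that are neither CD nor submodular, including dense models with robust priors (Section 4.1).

We then ask how far a Hessian test can go (Section 5). For a convex model, radius at most 1 is necessary for tightness under all linear fields. A three-variable example shows that it is not sufficient.

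## 2 CONTINUOUS MRFS AND THEIR LOCAL RELAXATION

Let $G=(V,E)$ be a simple graph on $n$ vertices. An MRF on $G$ is an energy
$$F(x)=\sum_{i\in V}f_i(x_i)+\sum_{ij\in E}f_{ij}(x_i,x_j),\qquad x\in\mathbb R^n,\tag{1}$$
with continuous terms. It is *smooth* if the terms are $C^2$. A *reparameterization* is another way of writing the same function in the form (1). The MRF is CD if some reparameterization has only convex terms.

The expression $f_{ij}(x,y)-f_{ij}(x,0)-f_{ij}(0,y)+f_{ij}(0,0)$ is determined by $F$. Hence the edge terms of two reparameterizations differ by a function of $x_i$ plus a function of $x_j$.

A *pseudo-marginal* $p$ consists of compactly supported probability measures $p_i$ on $\mathbb R$ and $p_{ij}$ on $\mathbb R^2$, where $p_{ij}$ has marginals $p_i$ and $p_j$. We write $m(p)$ for the vector of means of the $p_i$, and set
$$\langle F,p\rangle=\sum_i\int f_i\,dp_i+\sum_{ij}\int f_{ij}\,dp_{ij},\qquad L(F)=\inf_p\,\langle F,p\rangle .$$
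Neither quantity depends on the reparameterization. Point masses show that $L(F)\le\inf F$, and the LCR is *tight* if equality holds.

Compact support is only a convenience. Suppose $p$ is not compactly supported but $f_i$, $f_{ij}$, $f_{ij}(\cdot,0)$ and $f_{ij}(0,\cdot)$ are integrable. Map every value outside $[-R,R]$ to $0$ and let $R\to\infty$. By dominated convergence, the values of the resulting pseudo-marginals tend to $\langle F,p\rangle$. Our lower bounds therefore apply to such measures too, and in particular to densities as in [15].

We will establish tightness through the following stronger property.

**Definition 1.** *An MRF is* locally Jensen *if $\langle F,p\rangle\ge F(m(p))$ for every pseudo-marginal $p$.*

**Lemma 2.1.** *An MRF $F$ is locally Jensen if and only if it is convex and the LCR of $F(x)-h^\top x$ is tight for every field $h\in\mathbb R^n$. CD models are locally Jensen, and so are sums of locally Jensen models.*

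All proofs are in the appendix.

## 3 WALK-SUMMABILITY FOR NON-GAUSSIAN MODELS

For a smooth MRF, write
$$D_i(x)=\partial_i^2F(x),\qquad B_{ij}(x_i,x_j)=\partial_i\partial_jF(x),\qquad \lambda_i(s)=\inf\{D_i(x):x_i=s\}.$$
Thus $\lambda_i(s)$ is the curvature in $x_i$ at the value $s$ that is guaranteed whatever the neighbors do.

**Definition 2.** *Let $F$ be smooth with all $D_i\ge0$. Its* walk-sum radius *$\rho(F)$ is the least $r\ge0$ such that*
$$2\sum_{ij\in E}|B_{ij}(x_i,x_j)|\,u_iu_j\le r\sum_iD_i(x)\,u_i^2\qquad\text{for all }x\in\mathbb R^n,\ u\in\mathbb R^n_{\ge0}.\tag{2}$$
*Its* conservative radius *$\bar\rho(F)$ is defined in the same way, with $\lambda_i(x_i)$ in place of $D_i(x)$. A radius is $\infty$ if no such $r$ exists.*

When all $D_i$ are positive, $\rho(F)$ is the supremum over $x$ of the spectral radius of the matrix with zero diagonal and off-diagonal entries $|B_{ij}|/\sqrt{D_iD_j}$. We always have $\rho\le\bar\rho$, and $\rho(F)\le1$ implies that $F$ is convex. For Gaussian models both radii equal the spectral radius used in [4].

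In both definitions, all couplings are evaluated at the same assignment before the supremum is taken. Replacing each $|B_{ij}|$ by its own supremum would give a much more restrictive condition.

## 4 TIGHTNESS OF LCR BEYOND CONVEX DECOMPOSABLE MODELS

We can now state the main result.

**Theorem 4.1.** *Let $F=F_0+F_1+F_2$ be a sum of MRFs on $G$, where $F_0$ is CD, and $F_1,F_2$ are smooth with*
$$\bar\rho(F_1)\le1,\qquad \rho(F_2)\le10^{-3}.$$
*Then $F$ is locally Jensen. In particular,*
$$L(F)=\inf_xF(x),$$
*and the mean vector of any optimal pseudo-marginal is a MAP assignment.*

Any of the summands may vanish, and $F_0$ need not be differentiable. The case $F_1=F_2=0$ is Theorem 4.1 of [15].

By Lemma 2.1, the summands can be treated separately. The argument for $F_1$ and $F_2$ has four steps.

- If the Jensen inequality fails, a strongly convex perturbation of the model has an optimal pseudo-marginal that is not a point mass. We pass to the smallest box containing its supports.
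- Duality gives a reparameterization in which every edge term is nonnegative and has a zero on each side of its rectangle. We keep only this information. The probabilities, which may be very uneven, play no further role.
- These zeros force the couplings to be large compared with the curvature. For $F_1$ this follows from optimality conditions on opposite faces of the box. For $F_2$, the couplings near the boundary cannot be bounded by the available curvature. We therefore prove an inequality for separately convex functions in which the couplings carry a weight that vanishes on the boundary (Lemma A.2).
- The resulting estimates are integrals over entire rectangles, so they are expectations under a single uniformly random assignment. Averaging (2) over this assignment gives a contradiction.

### 4.1 RELATION TO CONVEX DECOMPOSABILITY

The new cases cannot be obtained by searching for a better convex decomposition. No threshold that is independent of the degree implies CD.

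**Claim 4.2.** *For every $\Delta\ge2$ and $r>1/\sqrt\Delta$, there is a smooth MRF on the complete graph with $\Delta+1$ vertices that has $\rho=\bar\rho=r$ and is not CD. Each of its couplings $B_{ij}$ takes both signs.*

Because of the sign changes, these models are not submodular, even after reversing some variables. Theorem 4.1 shows that their LCR is tight for all $r\le1$.

A gap also appears for familiar energies. Robust priors such as smoothed truncated quadratics [2] are convex except in a transition zone. For $n\ge3$, consider
$$F(x)=\frac\mu2\sum_i(x_i-\bar x_i)^2+\sum_{i<j}\nu(x_i-x_j).\tag{3}$$
Here $\nu$ is even and $C^2$, $\min\nu''=-\kappa<0$, and for some $T>0$ we have $\nu''(d)\ge0$ unless $T<|d|<2T$.

**Claim 4.3.** *If $\mu\ge(3n/2-1)\kappa$, the LCR of (3) is tight for all data $\bar x$. The model is CD only if $\mu\ge(2n-2)\kappa$.*

The reason is that no assignment puts all three edges of a triangle in the transition zone.

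## 5 A CONVERSE AND ITS LIMITS

The obstruction to tightness in Gaussian models [11, 15] applies locally to any smooth model. The next claim is this known two-cover argument (see also [10]), stated in our terms.

**Claim 5.1.** *If a smooth MRF is locally Jensen, then $\rho(F)\le1$.*

Together with Theorem 4.1, it extends the Gaussian characterization of [15] to all smooth convex models, at the cost of an absolute constant.

**Corollary 5.2.** *For every smooth convex MRF, on any graph,*
$$\rho(F)\le10^{-3}\ \text{ or }\ \bar\rho(F)\le1\quad\Longrightarrow\quad\text{LCR is tight under all fields}\quad\Longrightarrow\quad\rho(F)\le1 .$$

The threshold for $\bar\rho$ cannot be raised. For $1<r<2$, the $3\times3$ matrix with unit diagonal and off-diagonal entries $r/2$ is positive definite, and its Gaussian model has $\rho=\bar\rho=r$.

Nor can $\bar\rho\le1$ be replaced by $\rho\le1$.

**Claim 5.3.** *There is a smooth convex MRF on a triangle with $\rho(F)\le1$ whose LCR is not tight.*

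## 6 HIGHER ORDER TERMS AND CONSTRAINTS

Since Theorem 4.1 rounds to the mean, it is compatible with convex terms of any order. Let $F$ be as in the theorem, and add finitely many proper lower semicontinuous convex functions $c_\alpha(x_\alpha)$ with $\alpha\subseteq V$. These may take the value $+\infty$, so convex constraints are included. The relaxation receives one more measure $p_\alpha$ for each $\alpha$, with one-dimensional marginals $p_i$.

Jensen's inequality gives $\int c_\alpha\,dp_\alpha\ge c_\alpha(m(p)_\alpha)$. Adding $\langle F,p\rangle\ge F(m(p))$ shows that the enlarged relaxation is tight. The case $F=0$ is Claim 7.1 of [15].

## 7 RELATED WORK

The closest results are those of Wald and Globerson [15] and Ruozzi [10]. The necessary and sufficient condition in [10] compares the optimum of a model with the optima of all its finite covers. For a CD model every cover is convex, and averaging verifies the condition. The assertion about CD models in Lemma 2.1 is this same averaging argument. It does not apply to the non-CD models of Section 4.1, whose proofs exhibit nonconvex covers.

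Submodularity is a second source of exactness in continuous domains [1, 10]. It allows nonconvex energies but restricts the signs of the couplings, so it is incomparable with our conditions. By Lemma 2.1, any convex model known to be tight under all fields can be included in Theorem 4.1 as a further summand.

Nie, Qu, Tang and Zhang [8] characterize tightness of sparse moment relaxations by decompositions into locally certified nonnegative polynomials. Their convexity criterion requires convex summands. For finite domains, Kolmogorov, Thapper and Živný [3] characterize the families of cost functions for which the relaxation is exact on every instance. The dual of the continuous LCR appears in Peng et al. [9].

Walk-summability was introduced by Malioutov, Johnson and Willsky [4] to analyze Gaussian belief propagation. For non-Gaussian energies, Moallemi and Van Roy [5] and Zhang and Fu [16] prove convergence of min-sum under scaled diagonal dominance. Their condition requires one scaling vector that works at every assignment, whereas (2) allows the scaling to vary with $x$.

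Our proofs borrow several classical ideas. Arguments based on extreme coordinates are common in the theory of nonlinear diagonal dominance [6]. Dual attainment is proved with the $c$-transform of optimal transport [13], and estimate (10) is a Caccioppoli-type inequality. Claim 5.3 uses a product of convex functions that vanishes outside a quadrant, a standard device in the study of separate convexity [12].

## 8 DISCUSSION

We have shown that pointwise walk-summability guarantees a tight LCR, with no dependence on the size or degree of the graph. Walk-summability and convex decomposability agree for Gaussian models, but in general their thresholds can differ by a factor of $\sqrt\Delta$. Tightness under all fields follows the former.

The threshold for the conservative radius is optimal. For the true radius we have shown only that the best threshold lies between $10^{-3}$ and $1$, and we have not tried to optimize the lower bound. Determining it remains open. Our arguments also rely on the variables being scalar, and we do not know the right analogue for vector-valued variables.

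## A Proofs

### A.1 Proof of Lemma 2.1

Suppose $F$ is locally Jensen. Applying the definition to the marginals of a two-point distribution on $\mathbb R^n$ shows that $F$ is convex. A field changes both sides of the defining inequality by $-h^\top m(p)$. Hence $F-h^\top x$ is locally Jensen, and its LCR is tight.

Conversely, given $p$, let $m=m(p)$ and choose $h\in\partial F(m)$. Then $m$ minimizes $F-h^\top x$, and tightness gives $\langle F,p\rangle-h^\top m\ge F(m)-h^\top m$.

For a CD model, apply Jensen's inequality to each convex term. Closure under sums is immediate. ∎

### A.2 Proof of Theorem 4.1

By Lemma 2.1 it suffices to show that a smooth MRF is locally Jensen if $\bar\rho\le1$, and also if $\rho\le10^{-3}$. In both cases the MRF is convex.

#### A.2.1 A Normal Form for Counterexamples

**Lemma A.1.** *Let $F$ be smooth and convex but not locally Jensen. Then there are $\eta>0$ and a smooth convex MRF $\tilde F$ in $n'\ge1$ variables, with $\rho(\tilde F)\le\rho(F)$ and $\bar\rho(\tilde F)\le\bar\rho(F)$, such that on the cube $[-1,1]^{n'}$*
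$$H(x):=\tilde F(x)+\tfrac\eta2\|x\|^2=\mathrm{const}+\sum_ie_i(x_i)+\sum_{ij}e_{ij}(x_i,x_j).$$
*Here all $e_i,e_{ij}$ are nonnegative, $e_i(\pm1)=0$, and each $e_{ij}$ has a zero on each of the four closed sides of $[-1,1]^2$.*

*Proof.* Take $p$ with $\langle F,p\rangle<F(m)$, where $m=m(p)$. For small $\eta_0>0$, the model
$$F'(x)=F(x)-\nabla F(m)^\top x+\tfrac{\eta_0}2\|x-m\|^2$$
satisfies $\langle F',p\rangle<F'(m)=\min F'$. In this proof, $f_i$ and $f_{ij}$ denote the terms of $F'$.

Let $K$ be a compact interval containing the supports of all $p_i$. By weak compactness, $\langle F',q\rangle$ attains its minimum $L_K$ over pseudo-marginals supported in $K$. Fix a minimizer $q$, and note that $L_K<\min F'$.

For continuous functions $\varphi_{ij},\varphi_{ji}$ on $K$, set
$$\mathcal D(\varphi)=\sum_i\min_K\Big(f_i+\sum_{j\in N(i)}\varphi_{ij}\Big)+\sum_{ij}\min_{x,y\in K}\big(f_{ij}(x,y)-\varphi_{ij}(x)-\varphi_{ji}(y)\big).$$
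Integration against $q$ shows that $\mathcal D(\varphi)\le L_K$. We claim that equality is attained.

On a finite grid $K'\subset K$, linear programming duality gives functions whose dual value on the grid is at least $L_K$. Adding constants does not change that value, so we may assume that each edge minimum is zero. On each edge, make the successive replacements
$$\varphi_{ij}(x)\leftarrow\min_{y\in K'}\big(f_{ij}(x,y)-\varphi_{ji}(y)\big),\qquad \varphi_{ji}(y)\leftarrow\min_{x\in K}\big(f_{ij}(x,y)-\varphi_{ij}(x)\big).$$
The new functions are defined on all of $K$ and inherit the modulus of continuity of $f_{ij}$. They are no smaller than the old ones on the grid, and the edge minima over $K^2$ are zero. Thus $\mathcal D(\varphi)\ge L_K-o(1)$ as the mesh tends to zero. After normalizing each function to vanish at a fixed point, the Arzelà–Ascoli theorem gives a limit with $\mathcal D(\varphi)=L_K$.

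Let $e_i,e_{ij}$ be the functions minimized in $\mathcal D(\varphi)$, minus their minima. They are nonnegative and sum to $F'-L_K$. Their total integral against $q$ is zero, so they vanish on the supports of $q$.

Let $[a_i,b_i]$ be the convex hull of the support of $q_i$. The compact support of $q_{ij}$ projects onto the supports of $q_i$ and $q_j$. Hence $e_{ij}$ has a zero on each side of $[a_i,b_i]\times[a_j,b_j]$. Since $L_K<\min F'$, at least one $q_i$ is not a point mass.

Freeze every variable with $a_j=b_j$. If $i$ is an unfrozen neighbor of a frozen $j$, then $e_{ij}(\cdot,a_j)$ vanishes at $a_i$ and $b_i$, and we add it to $e_i$. Rescale the remaining intervals affinely to $[-1,1]$, and let $\eta$ be the minimum of $\eta_0(b_i-a_i)^2/4$ over them. The resulting model has the form $\tilde F+\frac\eta2\|x\|^2$. Here $\tilde F$ arises from $F$ by freezing variables, rescaling variables and adding convex node terms. None of these operations increases either radius. ∎

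#### A.2.2 The Case $\bar\rho\le1$

Suppose $F$ is not locally Jensen, and take $\tilde F$ and $H$ from Lemma A.1. Let $\lambda_i$ and $B_{ij}$ refer to $\tilde F$. The function $\lambda_i$ is nonnegative and upper semicontinuous, hence integrable on $[-1,1]$.

Fix $i$. Choose values $y_j,y'_j\in[-1,1]$ for the other variables so that $e_{ij}(1,y_j)=e_{ij}(-1,y'_j)=0$ for every neighbor $j$. Write $H(s,y)$ for the energy with $x_i=s$ and the other variables set to $y$.

On $[-1,1]$, the function $H(\cdot,y)$ is minimized at $1$, and $H(\cdot,y')$ is minimized at $-1$. So $\partial_iH(1,y)\le0\le\partial_iH(-1,y')$. For every $s\in[-1,1]$ it follows that
$$\partial_iH(s,y)\le-\int_s^1(\lambda_i+\eta),\qquad \partial_iH(s,y')\ge\int_{-1}^s(\lambda_i+\eta).$$
Subtracting gives
$$\int_{-1}^1(\lambda_i+\eta)\le\sum_{j\in N(i)}\int_{y_j}^{y'_j}B_{ij}(s,t)\,dt\le\sum_{j\in N(i)}\int_{-1}^1|B_{ij}(s,t)|\,dt .$$

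Let $U$ be uniform on the cube. Averaging over $s$ and summing over $i$, we obtain
$$n'\eta+\mathbb E\sum_i\lambda_i(U_i)\le2\,\mathbb E\sum_{ij}|B_{ij}(U_i,U_j)| .$$
This contradicts $\bar\rho(\tilde F)\le1$, applied with $x=U$ and $u=(1,\dots,1)$. ∎

#### A.2.3 An Inequality for a Single Edge

Put $g(s)=1-|s|$ and $\delta^2\varphi=\varphi(1)+\varphi(-1)-2\varphi(0)$. For $f\in C^2([-1,1]^2)$ define
$$\mathcal W(f)=\int_{-1}^1\big(f(s,0)+f(0,s)\big)\,ds,\qquad \mathcal N(f)=\iint_{[-1,1]^2}|f_{xy}(x,y)|\,g(x)g(y)\,dx\,dy .$$

**Lemma A.2.** *Let $f\in C^2([-1,1]^2)$ be convex in each variable separately, with $f(0,0)=0$ and $\nabla f(0,0)=0$. Suppose that $f(x,y)\ge\varphi(x)+\psi(y)$ on the square, with equality at some point of each side. Then*
$$\delta^2\varphi+\delta^2\psi\ge\tfrac3{16}\,\mathcal W(f)-80\,\mathcal N(f).$$

*Proof.* Write $\sigma=\delta^2\varphi+\delta^2\psi$. The hypotheses imply that $f\ge0$ on both axes. Also,
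$$f(x,y)=f(x,0)+f(0,y)+\int_0^x\!\!\int_0^yf_{xy}.\tag{4}$$

**Step 1: the cost of moving inward.** For $s\in[\frac12,1]$ let
$$S_1(s)=2\iint_{|x|\le1/2,\ |y|\le s}|f_{xy}|,\qquad S_2(s)=2\iint_{|x|\le s,\ |y|\le1/2}|f_{xy}|,\qquad S=S_1+S_2 .$$
Let $|y|\le s$. If $0\le x'<x$ and $x\ge\frac12$, monotonicity of chord slopes and (4) give
$$\frac{f(x,y)-f(x',y)}{x-x'}\ge2\big(f(\tfrac12,y)-f(0,y)\big)\ge-S_1(s).\tag{5}$$
If $0\le x\le\frac12$, then (4) gives
$$f(0,y)\le f(x,y)+\tfrac12S_1(s).\tag{6}$$
The mirror statements hold for negative $x$, and for the second variable with $S_2$.

Let $\pi_s$ clip both coordinates to $[-s,s]$. For any point $z$, the function $s\mapsto f(\pi_sz)$ is Lipschitz. By (5), its derivative is at least $-S(s)$ almost everywhere on $[\frac12,1]$.

Fix $t\in[\frac12,1]$ and set
$$\varepsilon=\int_t^1S(s)\,ds+tS(t),\qquad (w_1,w_2,w_3,w_4)=\big(f(t,0),\,f(-t,0),\,f(0,t),\,f(0,-t)\big).$$
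All $w_k$ are nonnegative. For every point $z=(x,y)$ of the square, the following rules hold.

- **(R1)** $f(\pi_sz)\le f(z)+\varepsilon$ for $t\le s\le1$.
- **(R2)** Let $z'$ be obtained from $\pi_tz$ as follows: each coordinate is kept, or set to $0$, or, if it equals $\pm t$, replaced by any value between it and $0$. Then $f(z')\le f(z)+\varepsilon$.
- **(R3)** $f(z)\ge-\varepsilon$. Moreover $f(z)\ge w_k-\varepsilon$ for $k=1,2,3,4$ whenever, respectively, $x\ge t$, $x\le-t$, $y\ge t$, $y\le-t$.

Indeed, clipping costs at most $\int_t^1S$. By (5) and (6), the two coordinate changes in (R2) then cost at most $tS_1(t)$ and $tS_2(t)$. Rule (R3) is a special case of (R2).

**Step 2: rematching the contact points.** We prove that
$$\sigma\ge\tfrac12\max_kw_k-5\varepsilon.\tag{7}$$
Let equality hold at $z_1=(1,y_1)$, $z_2=(-1,y_2)$, $z_3=(x_3,1)$ and $z_4=(x_4,-1)$. These points need not be distinct. Take any four points $z'_k$ whose abscissas are $x_3,x_4,0,0$ and whose ordinates are $y_1,y_2,0,0$, each list in any order. Since $f=\varphi+\psi$ at each $z_k$ and $f\ge\varphi+\psi$ at each $z'_k$,
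$$\sigma\ge\sum_kf(z_k)-\sum_kf(z'_k).\tag{8}$$

*Case 1: $|y_1|,|y_2|,|x_3|,|x_4|\le t$.* Using the symmetries of the square, assume that $w_1$ is the largest $w_k$ and that $y_1\ge0$. Take
$$z'_1=(0,0),\quad z'_2=(0,y_2),\quad z'_3=(x_3,y_1),\quad z'_4=(x_4,0).$$
Rule (R2) gives $f(z'_k)\le f(z_k)+\varepsilon$ for $k=2,3,4$, and (R3) gives $f(z_1)\ge w_1-\varepsilon$. So $\sigma\ge w_1-4\varepsilon$.

Outside Case 1, we may assume by symmetry that $y_1>t$ and $y_1\ge|y_2|,|x_3|,|x_4|$. Put
$$\tau=\max(t,|y_2|,|x_4|),\qquad u=f(\tau,\tau).$$
Then $(x_3,y_1)=\pi_{y_1}z_3$ and $(\tau,\tau)=\pi_\tau z_1$. Choose $(x_3,y_1)$ as one of the points in (8), and apply (R1) twice. This gives
$$\sigma\ge u+f(z_2)+f(z_4)-M-2\varepsilon,\tag{9}$$
where $M$ may be either of
$$M_1=f(x_4,y_2),\qquad M_2=f(x_4,0)+f(0,y_2).$$
From now on we use only (9), the rules and separate convexity. All of these are invariant under exchanging the two coordinates.

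*Case 2: $\tau=t$.* By this invariance, assume that the largest $w_k$ is $w_1$ or $w_2$. By (R2), $M_2\le f(z_4)+f(z_2)+2\varepsilon$. Hence $\sigma\ge u-4\varepsilon\ge w_1-5\varepsilon$.

It remains to obtain the same bound with $w_2$. If $y_2\ge0$, apply (R2) to $z_4$ and to $(t,t)$ to get $M_2\le f(z_4)+u+2\varepsilon$. If $y_2<0$, then $M_1\le f(z_4)+\varepsilon$ by (R2), and $u\ge-\varepsilon$. In both situations, $\sigma\ge f(z_2)-4\varepsilon\ge w_2-5\varepsilon$.

If $\tau>t$, the same invariance lets us assume that $|y_2|=\tau$. Two cases remain.

*Case 3: $y_2=-\tau$.* Here $(x_4,y_2)=\pi_\tau z_4$, so $M_1\le f(z_4)+\varepsilon$. By (R3),
$$\sigma\ge u+f(z_2)-3\varepsilon\ge\max(w_1,w_3)+\max(w_2,w_4)-5\varepsilon .$$

*Case 4: $y_2=\tau$.* Let $v=f(-\tau,\tau)$. By (R1), $v\le f(z_2)+\varepsilon$. By (R3),
$$u\ge\max(w_1,w_3)-\varepsilon,\qquad v\ge\max(w_2,w_3)-\varepsilon .$$
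Put $\theta=(1+x_4/\tau)/2\in[0,1]$. Convexity in the first variable gives $M_1\le\theta u+(1-\theta)v$. Therefore
$$\sigma\ge(1-\theta)u+\theta v+f(z_4)-3\varepsilon\ge w_3+w_4-5\varepsilon .$$
For $w_1$ and $w_2$ there are three possibilities.

- If $x_4\ge t$, then $\theta\ge\frac12$ and $f(z_4)\ge w_1-\varepsilon$. The first inequality above gives $\sigma\ge w_1+\frac12w_2-5\varepsilon$.
- If $x_4\le-t$, it gives $\sigma\ge\frac12w_1+w_2-5\varepsilon$ in the same way.
- If $|x_4|<t$, then (R2) and convexity give $M_2\le f(z_4)+\varepsilon+\frac12(u+v)$. So (9) yields $\sigma\ge\frac12(u+v)-4\varepsilon\ge\frac12(w_1+w_2)-5\varepsilon$.

This proves (7).

**Step 3: integrating over $t$.** A convex function $A$ with $A(0)=0$ satisfies $A(s/2)\le A(s)/2$. Hence $\int_{1/2}^1A\ge\frac34\int_0^1A$. Applying this on the four half-axes,
$$\int_{1/2}^1\tfrac12\max_kw_k\,dt\ge\tfrac18\int_{1/2}^1\sum_kw_k\,dt\ge\tfrac3{32}\,\mathcal W(f).$$

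Next, $\int_{1/2}^1\varepsilon\,dt=\int_{1/2}^1(2s-\frac12)S(s)\,ds$. This is an integral of $|f_{xy}|$ against a weight, which we bound region by region.

- If $|x|,|y|\le\frac12$, the weight is $4\int_{1/2}^1(2s-\frac12)\,ds=2\le8g(x)g(y)$.
- If $|x|\le\frac12<|y|$, it is $2\int_{|y|}^1(2s-\frac12)\,ds\le3g(y)\le6g(x)g(y)$. The same holds with $x$ and $y$ exchanged.
- Elsewhere it is zero.

Thus $\int_{1/2}^1\varepsilon\,dt\le8\,\mathcal N(f)$. Integrating (7) gives $\frac12\sigma\ge\frac3{32}\mathcal W(f)-40\,\mathcal N(f)$. ∎

#### A.2.4 The Case $\rho\le10^{-3}$

Suppose $F$ is not locally Jensen, and take $H$ from Lemma A.1. Now let $D_i$ and $B_{ij}$ refer to $H$, so that $D_i\ge\eta$ and $\rho(H)\le10^{-3}$. No vertex is isolated. Otherwise its $e_i$ would be strictly convex, nonnegative and zero at $\pm1$, which is impossible.

We first choose a convenient reparameterization on the cube. Start with $C^2$ terms $f_i,f_{ij}$ for $H$, and define the continuous functions
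$$c_{ij}(s)=\min_{|t|\le1}\partial_s^2f_{ij}(s,t).$$
Then $f_i''(s)+\sum_{j\in N(i)}c_{ij}(s)\ge0$, because this is the minimum of $D_i$ over the cube given $x_i=s$. For each ordered pair of neighbors, move a function of $x_i$ with second derivative $c_{ij}$ from $f_{ij}$ to $f_i$. The node terms become convex and the edge terms become separately convex.

Absorb each node term into one incident edge. Then subtract from each edge term its first-order Taylor polynomial at the origin. We obtain
$$H=\text{affine}+\sum_{ij}f_{ij},$$
where each $f_{ij}$ is $C^2$, separately convex, and vanishes at the origin together with its gradient.

Comparing with the reparameterization in Lemma A.1, we have
$$e_{ij}(x_i,x_j)=f_{ij}(x_i,x_j)-\varphi_{ij}(x_i)-\varphi_{ji}(x_j)$$
for some functions $\varphi_{ij}$, and each $\sum_{j\in N(i)}\varphi_{ij}-e_i$ is affine. Therefore
$$\sum_{j\in N(i)}\delta^2\varphi_{ij}=\delta^2e_i=-2e_i(0)\le0 .$$
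Put $\mathcal W=\sum_{ij}\mathcal W(f_{ij})$ and $\mathcal N=\sum_{ij}\mathcal N(f_{ij})$. Lemma A.2 applies to every edge. Summing it gives $0\ge\frac3{16}\mathcal W-80\,\mathcal N$, so $\mathcal W\le427\,\mathcal N$.

We now bound the curvature. Let $f$ be one of the edge terms, and let $X,Y$ be independent and uniform on $[-1,1]$. Integration by parts gives
$$\mathbb E\big[f_{xx}(X,Y)g(X)^2\big]=\mathbb E\int_{-1}^1\operatorname{sgn}(x)\,g(x)\Big(f_x(x,0)+\int_0^Yf_{xy}(x,y)\,dy\Big)dx .$$
A second integration by parts turns the first term into $\int_{-1}^1f(x,0)\,dx$. A value $y\ne0$ lies between $0$ and $Y$ with probability $g(y)/2$, so the second term is at most $\mathcal N(f)/2$. Add the analogous bound for $f_{yy}$ and sum over the edges. For $U$ uniform on the cube, this gives
$$0<\mathbb E\sum_iD_i(U)\,g(U_i)^2\le\mathcal W+\mathcal N\le428\,\mathcal N.\tag{10}$$

In particular, $\mathcal N>0$. Finally, apply (2) to $H$ with $x=U$ and $u_i=g(U_i)$, and take expectations. The left side has expectation $\mathcal N/2$. By (10), $\mathcal N/2\le0.428\,\mathcal N$, a contradiction. This completes the proof of Theorem 4.1. ∎

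### A.3 Proofs of the Claims in Section 4.1

We use the following test for CD. Let $p^\varepsilon$ be finitely supported pseudo-marginals with fixed weights, whose atoms depend affinely on $\varepsilon$. If $F$ is CD, then $\varepsilon\mapsto\langle F,p^\varepsilon\rangle$ is convex, as one sees by evaluating it in a convex reparameterization.

#### A.3.1 Proof of Claim 4.2

Let $n=\Delta+1$, $\kappa=r/\sqrt\Delta$ and $N=2^{|E|}$. Assign the distinct numbers $1,2,4,\dots,N/2$ to the edges, and let $\gamma_{ij}$ be the number assigned to the edge $i<j$. Call $0,\dots,N-1$ *labels*, and define the permutation $\omega_{ij}(a)=a+\gamma_{ij}\bmod N$.

Choose a smooth function $\zeta$ supported in $(-\frac13,\frac13)$, with $\zeta(s)=s$ near $0$ and $|\zeta|,|\zeta'|\le1$. With sums running over all labels, set
$$f_{ij}(x,y)=-\kappa\sum_a\zeta(x-a)\,\zeta(y-\omega_{ij}(a)),\qquad f_i''(x)=1+\kappa\Delta\sum_a|\zeta''(x-a)| .$$
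Then $D_i\ge1$ and $|B_{ij}|\le\kappa$ everywhere. Each $B_{ij}$ takes both signs because $\zeta'$ does.

Fix $x$. If $B_{ij}(x_i,x_j)\ne0$, then $x_i$ and $x_j$ are within $\frac13$ of labels $a$ and $\omega_{ij}(a)$. A cycle of such edges would give a signed sum of distinct numbers $\gamma_{ij}$ that vanishes modulo $N$. This is impossible, since such a sum is nonzero and smaller than $N$ in absolute value.

The edges with nonzero coupling therefore form a forest, with at most $\Delta$ edges. Its adjacency eigenvalues are symmetric about zero and their squares sum to at most $2\Delta$. So its spectral radius is at most $\sqrt\Delta$, and $\bar\rho\le r$.

At the assignment $x_1=0$, $x_j=\omega_{1j}(0)$, the forest is a full star with couplings $-\kappa$, and all $D_i=1$. Hence $\rho\ge r$, and both radii equal $r$.

Finally, let $p_i^\varepsilon$ be uniform on the points $a+\varepsilon$, and let $p_{ij}^\varepsilon$ be uniform on the points $(a+\varepsilon,\omega_{ij}(a)+\varepsilon)$. The second derivative of $\langle F,p^\varepsilon\rangle$ at $0$ is $n(1-\kappa\Delta)<0$. So $F$ is not CD. ∎

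#### A.3.2 Proof of Claim 4.3

Write $\nu=\nu_++\nu_-$ with $\nu_-''=\min(\nu'',0)$. Then $\nu_+$ is convex, and $F_0=\sum_{i<j}\nu_+(x_i-x_j)$ is CD. The remainder $F_1=F-F_0$ satisfies
$$\lambda_i\ge\mu-(n-1)\kappa\ge n\kappa/2,\qquad |B_{ij}|\le\kappa .$$
At any $x$, its nonzero couplings lie on edges with $T<|x_i-x_j|<2T$. These edges form a triangle-free graph. The Motzkin–Straus theorem [7] states that on such a graph $\sum_{ij}u_iu_j\le\frac14(\sum_iu_i)^2$ for all $u\ge0$. Hence
$$2\sum_{ij}|B_{ij}|\,u_iu_j\le\frac{n\kappa}2\sum_iu_i^2 .$$
So $\bar\rho(F_1)\le1$, and Theorem 4.1 applies.

For the second assertion, let $p_i^\varepsilon$ be uniform on $\pm\varepsilon$, and let $p_{ij}^\varepsilon$ be uniform on $\pm(\varepsilon,-\varepsilon)$. The second derivative of $\langle F,p^\varepsilon\rangle$ is $n\mu+2n(n-1)\nu''(2\varepsilon)$. It is nonnegative for all $\varepsilon$ only if $\mu\ge(2n-2)\kappa$. ∎

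### A.4 Proofs of the Claims in Section 5

#### A.4.1 Proof of Claim 5.1

By Lemma 2.1, $F$ is convex, so all $D_i\ge0$. Fix $x$ and $u\ge0$. Choose signs $s_{ij}\in\{\pm1\}$ with $s_{ij}B_{ij}=-|B_{ij}|$ at $x$. Let $p_i$ be uniform on $x_i\pm\varepsilon u_i$, and let $p_{ij}$ be uniform on $(x_i,x_j)\pm\varepsilon(u_i,s_{ij}u_j)$. Then $m(p)=x$, and Taylor expansion gives
$$0\le\langle F,p\rangle-F(x)=\frac{\varepsilon^2}2\Big(\sum_iD_iu_i^2-2\sum_{ij}|B_{ij}|\,u_iu_j\Big)+o(\varepsilon^2).$$
Letting $\varepsilon\to0$ yields (2) with $r=1$. ∎

#### A.4.2 Proof of Claim 5.3

Let $\chi$ vanish on $(-\infty,-1]$, with $\chi'(s)=1+\cos\pi s$ on $[-1,0]$ and $\chi'=2$ on $[0,\infty)$. Then $\chi$ is $C^2$, nonnegative and convex, with $\chi(0)=1$ and $0\le\chi'\le2$. Define
$$F(x)=\chi(x_1+x_2)\,\chi(x_1-x_2)+\frac{x_1^2+x_2^2}{10}+160(x_1-x_3)^2+160(x_2-x_3)^2 .$$

The Hessian of the first term is a positive semidefinite $2\times2$ matrix plus $k\operatorname{diag}(1,-1)$, where $k=2\chi'(x_1+x_2)\chi'(x_1-x_2)\in[0,8]$. A positive semidefinite $2\times2$ matrix remains so when the sign of its off-diagonal entries is changed. With $a=u_1+u_2$ and $b=u_1-u_2$, it follows that
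$$\begin{aligned}\sum_iD_iu_i^2-2\sum_{ij}|B_{ij}|\,u_iu_j&\ge kab+\frac{a^2+b^2}{10}+320(u_1-u_3)^2+320(u_2-u_3)^2\\&\ge-8|ab|+\frac{a^2}{10}+160\,b^2\ \ge\ 0 .\end{aligned}$$
Thus $\rho(F)\le1$, and $F$ is convex.

Let each $p_i$ be uniform on $\{-3,1,2\}$, and let $p_{13}$ and $p_{23}$ be supported on the diagonal. Let $p_{12}$ be uniform on $(-3,1)$, $(1,2)$ and $(2,-3)$. The first term of $F$ vanishes at these three points. Hence $m(p)=0$ and
$$\langle F,p\rangle=\tfrac{14}{15}<1=F(0).$$
The model $F(x)-\nabla F(0)^\top x$ has the same Hessian as $F$. Its minimum is $1$, while its LCR value is at most $14/15$. ∎
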